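# Maximal spaces of arbitrary estimators and selection by polynomial contrasts

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The maximal space of an estimation method is the set of all functions that it recovers at a prescribed rate. Cohen, DeVore, Kerkyacharian and Picard [7] identified these spaces for local, global and block thresholding, and asked how much they vary among nonlinear methods. They have since been computed for further procedures (see e.g. [3], [13]). No list of this kind can tell what the next procedure will achieve.

This leads to the following question: is there a single mechanism behind the maximal spaces of *all* nonlinear methods? We show that there is one in the white noise model, for every loss norm which dominates the $L_2$ norm, if an arbitrarily small loss in the exponent of the rate is allowed. It is a higher degree form of thresholding, which we call a *selection scheme*. It consists of three steps:

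- A finite list of contrasts is computed. Each is a polynomial of degree at most $L$ in the empirical coefficients.
- An index is selected. We only require that its contrast does not exceed the contrast of the ideal index, which is the one with the smallest expected contrast.
- The selected index determines the next list, which is evaluated on a fresh part of the sample. After $D$ rounds it determines the estimate.

The lists may be randomized. The rules of [7] choose their coefficients in this way with $L=2$. Our main conclusions are the following.

- Let $0<\eta<1$. Under the above assumption on the loss, every method can be replaced by selection schemes of degree $O(\eta^{-2})$ with $O(\eta^{-1})$ rounds. For every $0<\alpha\le1$, these schemes achieve the rate $n^{-\alpha(1-\eta)}$ at each function where the method achieves $n^{-\alpha}$. No convexity, symmetry or basis is involved.
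- No fixed degree suffices. For the $L_q$ loss with $q>2$, and $0<\alpha<1/2$, schemes of degree $L$ cannot in general achieve an exponent above $\alpha(L+2\alpha)/(L+1)$, whatever fixed number of rounds is allowed.

Some remarks on earlier work are in order.

- Le Cam [14] and Birgé [4] constructed estimators for arbitrary classes out of tests. In white noise their tests are linear and their loss is $L_2$.
- For other losses, general near-optimal constructions are known under convexity assumptions. Examples are affine estimators of linear functionals [8], and polyhedral estimates on ellitopes and spectratopes [12]. A maximal space need not be convex.
- Polynomial statistics, and priors with matching moments, were used for particular functionals in [15] and [6]. Our lower bound uses such priors.
- The low degree method of computational statistics (see e.g. [19], [17]) studies what one polynomial can do. Here the lists have unrestricted length, and we make no claim about computing time.

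### 1.1 Notation

We observe
$$dY(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad t\in[0,1].\tag{1}$$
The loss is $\|\cdot\|^p$, where $p\ge1$ and $\|\cdot\|$ is the norm of a Banach space $V$ of functions on $[0,1]$. The risk of an estimator $T$, possibly randomized, is $R_n(T,f)=\mathbb E_f\|T-f\|^p$. A *method* is a sequence $T=(T_n)$ of estimators, and its maximal space with exponent $\alpha$ is
$$G_\alpha(T)=\{f\in V\cap L_2\ ;\ \sup_n n^{\alpha p}R_n(T_n,f)<\infty\}.\tag{2}$$
A *contrast of degree $L$* is a real polynomial of degree at most $L$ in finitely many variables $\int e_i\,dY$, where $e_i\in L_2$. We write $I(\cdot\,;\cdot)$ for mutual information, and $|\cdot|$ for the Euclidean norm of a vector or a tensor.

### 1.2 A simple example

Let $\beta_\lambda$ and $\hat\beta_\lambda$ be the true and empirical coefficients of $f$ in a finite orthonormal system. Thresholding at level $t$ retains the set $A$ which minimizes
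$$\gamma_A=\sum_{\lambda\in A}(t^2-\hat\beta_\lambda^2).\tag{3}$$
The expected contrast is minimized by $A^*=\{\lambda\ ;\ \beta_\lambda^2>t^2-1/n\}$. Suppose that $|\hat\beta_\lambda-\beta_\lambda|\le t/2$ for all $\lambda$, so that $\beta_\lambda^2/2-t^2/4\le\hat\beta_\lambda^2\le2\beta_\lambda^2+t^2/2$. Then *every* set $A$ with $\gamma_A\le\gamma_{A^*}$ satisfies
$$\sum_{\lambda\notin A}\beta_\lambda^2+t^2\#A\le5\Big[\sum_{\lambda\notin A^*}\beta_\lambda^2+t^2\#A^*\Big].$$
Thus exact minimization plays no role in the success of thresholding. What matters is the comparison with one ideal index, which does not depend on the noise. The same comparison underlies model selection [5].

We shall build this feature into the definition of the risk. Without it the notion of degree would be empty: the nearest point to the observation in a fine grid is the exact minimizer of a list of linear contrasts, and it retains essentially all the data.

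### 1.3 Contents of the paper

Selection schemes are defined in §2. In §3 we introduce the *defect* of a prior, which measures how much structure the data can still reveal in it. We show that every prior splits into pieces whose Bayes estimators, at a larger noise level, are close to polynomials of bounded degree, uniformly in the dimension.

The general theorem is proved in §4. Its main step is that one round of selection divides the defect by a power of the sample size. We apply the theorem to maximal spaces in §5. The lower bound is proved in §6.

## 2 Selection schemes

### 2.1 General selection schemes

From an observation of (1) with parameter $N$, one can produce $D$ independent observations with parameter $N/D$ by adding auxiliary noise. Each round uses one of them, which we denote by $Y'$.

A scheme of depth $0$ is a random element $S$ of $V$ with finitely many values, independent of the data. We set $R^*(S,f)=\mathbb E\|S-f\|^p$.

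A scheme $S$ of depth $j$ and degree $L$ is a random finite list of pairs $(\gamma_k,S_k)$. Here $\gamma_k$ is a contrast of degree $L$, and $S_k$ is a scheme of depth $j-1$ and degree $L$. The randomization consists in drawing one of finitely many lists and adding random constants to the $\gamma_k$. It takes place when the round begins, independently of the data.

Given the list, the *ideal index* $k^*=k^*(f)$ is the first minimizer of $\mathbb E_f\gamma_k(Y')$. We set
$$R^*(S,f)=\mathbb E_f\max\{R^*(S_k,f)\ ;\ \gam_k(Y')\le\gamma_{k^*}(Y')\},\tag{4}$$
where $\gam_k$ stands for the contrast $\gamma_k$ of the list.

Thus $R^*$ is the risk when an adversary who knows $f$ makes each selection, subject only to the comparison with the ideal index. It bounds the risk of the estimator that minimizes the contrast in each round. We call $N$ the *sample size* of the scheme.

### 2.2 Examples of contrasts

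#### 2.2.1 Local, global and block thresholding

Local thresholding corresponds to (3). Global and block thresholding are obtained by letting $A$ run over sets of levels or of blocks, and replacing $\hat\beta_\lambda^2$ by their normalized energies. These contrasts have degree $2$.

#### 2.2.2 The risk of a polynomial estimator

Let $P:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $m$, where $m\ge1$, and let $\xi$ be standard Gaussian. Then
$$Q(x)=\mathbb E\,|x-P(x+t^{-1/2}\xi)|^2\tag{5}$$
is a nonnegative polynomial of degree at most $2m$. All the contrasts that we construct will be integrals of such polynomials over $t$, plus constants.

## 3 The defect of a prior and approximation results

In this section, $u$ is a random element of a finite set, with law $\nu$, and $\theta=\theta(u)\in\mathbb R^d$ satisfies $|\theta|\le r$. With independent standard Gaussian vectors $\zeta$ and $\xi$, we put
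$$X=\theta+\zeta,\qquad X_t=X+t^{-1/2}\xi .$$

We shall use three classical facts.

(I) If $Z$ is square integrable and independent of $\xi$, and $Z_t=Z+t^{-1/2}\xi$, then [11]
$$I(Z;Z_t)=\frac12\int_0^t\mathbb E|Z-\mathbb E(Z|Z_v)|^2\,dv\le\frac t2\,\mathbb E|Z|^2 .$$

(II) A law at Kullback divergence $h$ from the standard Gaussian law can be coupled with it at mean square distance at most $2h$ [20].

(III) If the $G_k$ are independent standard Gumbel variables shifted to have mean zero, then $\mathbb E\max_k(a_k+G_k)=\log\sum_ke^{a_k}$.

A *splitting* of $\nu$ is a random variable $B$ with finitely many values such that $(u,B)$ is independent of $(\zeta,\xi)$. Its *pieces* are the conditional laws $\nu_B$ of $u$. For $0<s\le1$ and $\varepsilon>0$, we define the defect $\Delta$ by
$$J_s(B)=\frac1s\int_s^{2s}I(B;X_t)\,dt,\qquad \Delta(\nu;s,\varepsilon)=\max_B\,[J_s(B)-\varepsilon I(B;u)].\tag{6}$$
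The bracket has the form $F(\nu)-\mathbb EF(\nu_B)$, with $F$ continuous on the simplex. The maximum is therefore attained, since the convex hull of the graph of $F$ is compact.

The quantity $I(B;X_t)$ increases with $t$, and $0\le\Delta\le r^2$ by (I). Splitting each piece again and using the chain rule, we obtain
$$J_s(B)-\varepsilon I(B;u)+\mathbb E\Delta(\nu_B;s,\varepsilon)\le\Delta(\nu;s,\varepsilon).\tag{7}$$

We say that a random vector $Z$ has Poincaré constant $\kappa^2$ if $\operatorname{Var}g(Z)\le\kappa^2\,\mathbb E|\nabla g(Z)|^2$ for all smooth $g$ with $g(Z)$ square integrable. The next lemma uses the convex envelope method of [21] and [2]. Decompositions with a small cost in entropy are also studied in [9].

**Lemma 1** *For every $\nu$ and $s>0$, there is a splitting $C$ with $I(C;u)\le2I(C;X_s)$ such that $X_s$ has Poincaré constant $2(1+1/s)$ on each piece.*

**Proof.** As in (6), there is a splitting $C$ which maximizes $2I(C;X_s)-I(C;u)$. The maximum is nonnegative, which is the first assertion.

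Fix a piece $\mu$ and a function $h$ with $\mu$-mean zero. For small $x$, split $\mu$ into $(1\pm xh)\mu$ with equal weights. The information of this splitting with $u$ is $\frac12x^2\mathbb Eh^2+o(x^2)$. Its information with $X_s$ is $\frac12x^2\mathbb E[\mathbb E(h|X_s)^2]+o(x^2)$. By maximality, $\mathbb E[\mathbb E(h|X_s)^2]\le\frac12\mathbb Eh^2$.

Passing to the adjoint operator gives $\operatorname{Var}\mathbb E(g(X_s)|u)\le\frac12\operatorname{Var}g(X_s)$. The Gaussian Poincaré inequality, applied given $u$, now yields
$$\operatorname{Var}g(X_s)\le(1+1/s)\,\mathbb E|\nabla g(X_s)|^2+\tfrac12\operatorname{Var}g(X_s).\qquad\square$$

Polynomials enter through the following lemma. Its proof iterates the Poincaré inequality, as does the construction of higher order Stein kernels in [10].

**Lemma 2** *Let $Z$ be independent of $\xi$, with all moments finite and with Poincaré constant $\kappa^2\le1/(6m)$. For every square integrable $h(Z)$, scalar or vector valued, there is a polynomial map $P$ of degree at most $m$ such that*
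$$\mathbb E\,\big|\mathbb E(h(Z)\,|\,Z+\xi)-P(Z+\xi)\big|^2\le(4\kappa^2)^{m+1}(m+1)!\;\mathbb E|h(Z)|^2 .$$

**Proof.** Let $v(Z+\xi)$ have $L_2$ norm one and be orthogonal to all polynomials of degree at most $m$ in $Z+\xi$. Put $g(z)=\mathbb Ev(z+\xi)$. Since $\mathbb E[h(Z)v(Z+\xi)]=\mathbb E[h(Z)g(Z)]$, it suffices to prove that
$$\mathbb Eg(Z)^2\le(4\kappa^2)^{m+1}(m+1)! .$$

The function $g$ is smooth. Let $e_j=(\mathbb E|\nabla^jg(Z)|^2)^{1/2}$. The Hermite expansion in $\xi$ gives $\sum_je_j^2/j!=1$. Gaussian smoothing is a bijection on the polynomials of degree at most $m$, so the same expansion gives
$$\sum_j\frac1{j!}\,\mathbb E\langle\nabla^jq(Z),\nabla^jg(Z)\rangle=0\quad\text{whenever }\deg q\le m.\tag{8}$$

We show by induction that $e_k\le2\kappa e_{k+1}$ for $0\le k\le m$, which implies the claim. Let $a=\mathbb E\nabla^kg(Z)$. Choosing its terms in order of decreasing degree, we find a polynomial $q$ with $\nabla^kq=a$ and $\mathbb E\nabla^jq(Z)=0$ for $j<k$. By the Poincaré inequality, the $L_2$ norm of $\nabla^jq(Z)$ is at most $\kappa^{k-j}|a|$. Hence (8) and the induction hypothesis give
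$$|a|\le\sum_{j<k}\frac{k!}{j!}\kappa^{k-j}e_j\le e_k\sum_{i\ge1}(2m\kappa^2)^i\le\frac{e_k}2 .$$
One more application of the Poincaré inequality gives $e_k^2\le e_k^2/4+\kappa^2e_{k+1}^2$. $\square$

A selected index $\hat k$ depends on $\zeta$, so it is not a splitting. We denote by $\hat J_s(\hat k)$ the average in (6) computed with the actual $X_t$. We keep the notation $J_s(\hat k)$ for the value obtained when $\zeta$ is replaced in $X_t$ by an independent copy. The two are compared by a coupling argument of the kind developed in [1].

**Lemma 3** *If $\hat k$ has finitely many values, $(u,\zeta,\hat k)$ is independent of $\xi$, and $s\le1/6$, then*
$$\hat J_s(\hat k)\le J_s(\hat k)+5\sqrt s\;I(\hat k;u,\zeta).$$

**Proof.** Let $H=I(\hat k;u,\zeta)$. Applying (II) given $(u,\hat k)$, we find a standard Gaussian vector $\zeta'$, independent of $(u,\hat k)$, with $\mathbb E|\zeta-\zeta'|^2\le2H$.

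Put $b=\sqrt{6s}$. For $t\in[s,2s]$, let $t'=t+bs$ and $v=1/t-1/t'$, so that $v\ge b/(6s)$. With two further independent standard Gaussian vectors, we can write
$$X_t=Z+(\zeta-\zeta')+\sqrt v\,\xi_2,\qquad Z=\theta+\zeta'+t'^{-1/2}\xi_1 .$$
By (I), applied given $Z$,
$$I(\hat k;X_t)\le I(\hat k;Z)+I(\zeta-\zeta';X_t\,|\,Z)\le I(\hat k;Z)+6sH/b .$$
Since $0\le I(\hat k;Z)\le H$, the average of $I(\hat k;Z)$ over $t$ is at most $J_s(\hat k)+bH$. Finally, $b+6s/b\le5\sqrt s$. $\square$

Our last lemma says that a prior with a small defect is about as concentrated as the error of any estimator.

**Lemma 4** *Suppose that $u$ takes its values in a finite set $K_0\subset V$ with $(\operatorname{diam}K_0)^p\le\Lambda$. Let $T$ be an estimator of $u$ based on $X_s$, let $\varepsilon\le1/2$, and let $u'$ be an independent copy of $u$. For every integer $D\ge1$,*
$$\mathbb E\|u-u'\|^p\le2(2D+2)^p\,\mathbb E\|T-u\|^p+2\Lambda\,[2\Delta(\nu;s,\varepsilon)+\varepsilon^Dr^2].$$

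**Proof.** Start from $u_0=u$. Given $u_i$, draw an observation $Z_i$ from the conditional law of $X_s$, and then draw $u_{i+1}$ from the posterior law given $Z_i$. The pairs $(u_i,Z_i)$ and $(u_{i+1},Z_i)$ both have the law of $(u,X_s)$. Minkowski's inequality therefore gives
$$\mathbb E\|u_0-u_{D+1}\|^p\le(2D+2)^p\,\mathbb E\|T-u\|^p.$$

We have $I(u_0;u_1)\le r^2$. Since $u_0$ is a splitting of the law of $u_i$,
$$I(u_0;u_{i+1})\le I(u_0;Z_i)\le\Delta+\varepsilon I(u_0;u_i).$$
Hence $I(u_0;u_{D+1})\le2\Delta+\varepsilon^Dr^2$.

Let $\phi(a,b)=\|a-b\|^p/\Lambda$, which lies in $[0,1]$. The variational formula for relative entropy gives
$$-\mathbb E\phi(u_0,u_{D+1})\le I(u_0;u_{D+1})+\log\mathbb Ee^{-\phi(u,u')}\le I(u_0;u_{D+1})-\tfrac12\mathbb E\phi(u,u'),$$
and the result follows. $\square$

## 4 Result in the general setting

### 4.1 Statement of the result

**Theorem 1** *Let $p\ge1$, $0<\eta<1$, $D=\lceil(40p+80)/\eta\rceil$ and $L=2D^2$. There is $N_0=N_0(p,\eta)$ with the following property. Assume that $N\ge N_0$ and that*

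(a) *$K$ is totally bounded in $V$ and in $L_2$, with $\|f\|\le N$ and $\|f\|_{L_2}\le N$ for $f\in K$;*

(b) *$T$ is an estimator in the model (1) with $n\le N^{1-\eta}$.*

*Then there is a selection scheme $S$ of degree $L$, depth $D$ and sample size $N$ such that*
$$R^*(S,f)\le2(8D+8)^p\,R_n(T,f)+N^{-p}\qquad\text{for every }f\in K.\tag{9}$$

**Remarks**

(R1) The comparison holds at each $f$, and not only in the worst case. The scheme therefore inherits the adaptation properties of $T$ on $K$, up to the losses displayed in (9).

(R2) The constants do not depend on $V$, $T$ or $K$. In particular, no bound on the entropy of $K$ is needed.

### 4.2 One round of selection

We keep the notation of §3.

**Proposition 1** *Let $m\ge1$, $0<\varepsilon\le1/4$, $0<s\le\varepsilon^4/25$, $0<\rho\le1/(96m)$ and $0<\iota\le1$. For every $\nu$, there are finitely many polynomials $Q_k$, each a positive integral of polynomials (5), and random constants $c=(c_k)$ independent of $(u,\zeta)$, with the following property. Write $\bar Q_k=\mathbb E(Q_k(X)|u)$, and suppose that*

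(a) *$k^*$ is the first minimizer of $\tilde Q_k+c_k$, where $(u,(\tilde Q_k))$ is independent of $(\zeta,c)$ and $(1+\iota)^{-1}\bar Q_k\le\tilde Q_k\le(1+\iota)\bar Q_k$;*

(b) *$\hat k$ is any random index with $Q_{\hat k}(X)+c_{\hat k}\le Q_{k^*}(X)+c_{k^*}$.*

*Then, with $e=(64\rho)^{m+1}(m+1)!\,r^2+3\iota(7r^2+d)$,*
$$\mathbb E\Delta(\nu_{\hat k};\rho s,2\varepsilon)\le24\,\varepsilon\,\Delta(\nu;s,\varepsilon)+2e.\tag{10}$$

The parameter $\iota$ only serves to absorb a discretization error in §4.3.

**Proof.** Write $s'=\rho s$, $\Delta=\Delta(\nu;s,\varepsilon)$ and $\Delta'=\Delta(\nu;s',2\varepsilon)$.

#### 4.2.1 The pieces

Let $B$ attain $\Delta'$. Then
$$2\varepsilon I(B;u)\le J_{s'}(B)\le J_s(B)\le\Delta+\varepsilon I(B;u),$$
so $\varepsilon I(B;u)\le\Delta$. Split each piece by Lemma 1, with parameter $s$, and put $\tau=(B,C)$. We have
$$I(C;u|B)\le2I(C;X_s|B)\le2J_s(\tau)\le2\Delta+2\varepsilon I(B;u)+2\varepsilon I(C;u|B).$$
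Hence $I(C;u|B)\le8\Delta$, and it follows that
$$J_{s'}(\tau)-2\varepsilon I(\tau;u)\ge\Delta'-16\varepsilon\Delta,\qquad2\varepsilon I(\tau;u)\le6\Delta.\tag{11}$$
The refinement uses an amount of information of order $\Delta$, but this information is charged at the small price $2\varepsilon$. This is the origin of the gain in (10).

#### 4.2.2 The contrasts

Condition on $\tau=k$, and let $0<t\le2s'$. We may regard $X_t$ as $X_s$ plus independent Gaussian noise of variance $1/t-1/s\ge1/(4\rho s)$. Since $X_s$ has Poincaré constant $4/s$, Lemma 2 applies after rescaling, with $\kappa^2\le16\rho$.

We apply it to $h=\mathbb E(\theta|X_s)$. It shows that $\mathbb E(\theta|X_t)$ is within mean square distance
$$e_0=(64\rho)^{m+1}(m+1)!\,r^2$$
of a polynomial of degree at most $m$ in $X_t$. The same holds for
$$\mathbb E(X|X_t)=\frac{tX_t+\mathbb E(\theta|X_t)}{1+t}.$$
Let $P_{k,t}(X_t)$ be the best mean square approximation of $X$, given $\tau=k$, by such a polynomial. We define
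$$Q_k(x)=\int_0^{2s'}w(t)\,\mathbb E|x-P_{k,t}(x+t^{-1/2}\xi)|^2\,dt,\qquad w(t)=\tfrac12\min\{1,2-t/s'\}.$$
The integrands are nonnegative polynomials whose means under the law of $X$ given $\tau=k$ are at most $r^2+d$. Their coefficients are therefore bounded, and $Q_k$ is well defined.

Put $\Phi=\int w(t)\,\mathbb E|X-\mathbb E(X|X_t)|^2dt$. By (I), for any index $\hat k$,
$$\hat J_{s'}(\hat k)=\Phi-\int w(t)\,\mathbb E|X-\mathbb E(X|X_t,\hat k)|^2dt .$$
Since $\int w\le1$, we obtain
$$\mathbb EQ_\tau(X)\le\Phi-J_{s'}(\tau)+e_0,\qquad\mathbb EQ_{\hat k}(X)\ge\Phi-\hat J_{s'}(\hat k).\tag{12}$$

Finally, let $\pi_k=P(\tau=k)>0$, and take $c_k=-2\varepsilon(\log\pi_k+G_k)$, with $G_k$ as in (III).

#### 4.2.3 The selected index

Let $\Xi=\mathbb EQ_\tau(X)+2\varepsilon I(\tau;u)$. By (11), $\Xi\le7r^2+d$. For any function $a_k(u)$, (III) and Jensen's inequality give
$$\mathbb E\min_k(a_k+c_k)=-2\varepsilon\,\mathbb E\log\sum_k\pi_ke^{-a_k/(2\varepsilon)}\le\mathbb Ea_\tau+2\varepsilon I(\tau;u).$$
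Moreover, $\mathbb Ec_{k^*}\ge\mathbb E\min_kc_k=0$, and $k^*$ is independent of $\zeta$ given $u$. Assumptions (a) and (b) therefore imply
$$\mathbb E[Q_{\hat k}(X)+c_{\hat k}]\le\mathbb E[\bar Q_{k^*}+c_{k^*}]\le(1+\iota)\,\mathbb E\min_k(\tilde Q_k+c_k)\le(1+\iota)^2\,\Xi.\tag{13}$$

Next, let $H=I(\hat k;u,\zeta)$ and $q_k=P(\hat k=k\,|\,u,\zeta)$. By (III), $\mathbb E[G_{\hat k}+\log q_{\hat k}]\le0$; see [16] for a related link between Gumbel perturbations and entropy. Hence
$$\mathbb Ec_{\hat k}\ge2\varepsilon\,\mathbb E\log(q_{\hat k}/\pi_{\hat k})\ge2\varepsilon H .$$
Combining this with (11), (12) and (13), we find
$$\hat J_{s'}(\hat k)-2\varepsilon H\ge\Delta'-E,\qquad E=16\varepsilon\Delta+e .$$
Since $5\sqrt{s'}\le\varepsilon^2$, Lemma 3 turns this into
$$J_{s'}(\hat k)-2\varepsilon H\ge\Delta'-E-\varepsilon^2H.\tag{14}$$

On the other hand, $J_{s'}(\hat k)\le J_s(\hat k)\le\Delta+\varepsilon H$. So (14) gives $(\varepsilon-\varepsilon^2)H\le\Delta+E$, and thus
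$$\varepsilon^2H\le\tfrac43\varepsilon\Delta+\tfrac13E .$$
As $I(\hat k;u)\le H$, inequalities (7) and (14) show that
$$\mathbb E\Delta(\nu_{\hat k};s',2\varepsilon)\le E+\varepsilon^2H\le\tfrac43(17\varepsilon\Delta+e).$$
This proves (10). $\square$

### 4.3 Proof of Theorem 1

Below, $C_1$ and $C_2$ depend only on $p$ and $\eta$, and $N$ is large in terms of $p$ and $\eta$.

#### 4.3.1 Parameters and discretization

Let $\Lambda=(2N)^p$, $\omega=N^{-2p-1}$, $r^2=N^3$ and $m=D^2$. For $0\le j\le D$, put
$$\varepsilon_j=2^jN^{-\eta/10},\qquad\rho=N^{-\eta/(2D)},\qquad s_j=\rho^j\varepsilon_0^4/25 .$$
Each triple $(\varepsilon_j,s_j,\rho)$ satisfies the assumptions of Proposition 1. With $\lambda=N^{-\eta/20}$, we also have
$$24\varepsilon_j\le\lambda,\qquad\lambda^Dr^2\le\omega,\qquad1+1/s_D\le N/(Dn).\tag{15}$$

Choose a subspace of $L_2$, of finite dimension $d$, which is within $\omega/\sqrt N$ of every point of $K$. Let $\theta(f)$ and $X$ be the coordinates of $f$ and of $Y'$ in an orthonormal basis of this subspace, multiplied by $\sqrt{N/D}$. Then $X=\theta(f)+\zeta$ and $|\theta(f)|\le r$.

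Since $\rho^{m+1}\le N^{-20p-40}$, we can now choose $\iota$ and $h>0$ so small that
$$2e+h\le\omega,\qquad\exp(2\sqrt m\,h)\le1+\iota .$$
Partition $K$ into finitely many cells, of diameter at most $h$ in $V$ and at most $h/\sqrt N$ in $L_2$. Put $R(f)=\min\{R_n(T,f),\Lambda\}$. In each cell, choose a point where $R$ is within $\omega$ of its infimum over the cell. These points form a set $K_0$, and $f^\circ$ denotes the point chosen in the cell of $f$.

By (15), we can add noise to $X_{s_D}$, rescale it, and complete it with pure noise on the orthogonal complement. For $u\in K_0$, this gives an observation within $\omega$ of the model (1) in total variation. We apply $T$ to it and take the nearest point of $K_0$. The resulting estimator is based on $X_{s_D}$, and its risk at $u$ is at most
$$2^pR(u)+\Lambda\omega.\tag{16}$$

#### 4.3.2 Induction on the depth

Let $\mathcal G_j$ be the set of functions $g:K_0\to[0,\Lambda]$ for which some scheme of depth $j$ and degree $L$ satisfies $R^*(S,f)\le g(f^\circ)$ on $K$. Every round has parameter $N/D$. The set $\mathcal G_j$ is convex, because schemes can be mixed.

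Put $W_j(\nu)=\inf_{g\in\mathcal G_j}\int g\,d\nu$ and $A=2(8D+8)^p$. We claim that for every prior $\nu$ on $K_0$ and $0\le j\le D$,
$$W_j(\nu)\le A\int R\,d\nu+C_1\Lambda\big[\lambda^j\Delta(\nu;s_{D-j},\varepsilon_{D-j})+(j+1)\omega\big].\tag{17}$$

For $j=0$, let $S$ be a random point with law $\nu$. Then $R^*(S,f)\le2^p\,\mathbb E\|S-f^\circ\|^p+2^ph^p$. Hence (17) follows from Lemma 4, (15) and (16), for a suitable $C_1\ge1$.

Assume (17) for some $j<D$. Apply Proposition 1 to $\nu$, with $s=s_{D-j-1}$ and $\varepsilon=\varepsilon_{D-j-1}$. Let $\mathcal P$ be the set of matrices $q(k|u)=P(\hat k=k|u)$ which arise under its assumptions (a) and (b). This set is convex, since the $\tilde Q_k$ are allowed to be random.

Given functions $g_k\in\mathcal G_j$, with corresponding schemes $S_k$, let $S$ be the list $(Q_k+c_k,S_k)$. For each $u\in K_0$, fix an arbitrary $f$ in the cell of $u$.

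On polynomials of degree at most $m$, the derivative in a unit direction has norm at most $\sqrt m$ in the Gaussian $L_2$ space. A translation of length at most $h$ therefore has norm at most $\exp(\sqrt m\,h)$. In view of (5), the numbers $\tilde Q_k=\mathbb E_fQ_k$ satisfy (a), and the resulting $k^*$ is the ideal index of $f$.

Couple the vectors $X$ under $f$ and under $u$, independently of $c$, so that they differ with probability at most $h$. When they agree, let $\hat k$ maximize $g_k(u)$ among the indices allowed in (4). Otherwise, let $\hat k=k^*$. Then (b) holds, and
$$R^*(S,f)\le\mathbb E(g_{\hat k}(u)\,|\,u)+\Lambda h .$$

Since the points $f$ were arbitrary,
$$W_{j+1}(\nu)\le\Lambda h+\inf_{(g_k)}\sup_{q\in\mathcal P}\sum_{u,k}\nu(u)\,q(k|u)\,g_k(u)=\Lambda h+\sup_{q\in\mathcal P}\mathbb EW_j(\nu_{\hat k}).$$
The equality is the minimax theorem for a bilinear form on bounded convex sets in finite dimension. We insert (17), and then use (10), (15) and $\mathbb E\nu_{\hat k}=\nu$. This gives (17) for $j+1$.

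#### 4.3.3 Conclusion

Since $\lambda^D\Delta\le\omega$, we have $W_D(\nu)\le A\int R\,d\nu+C_2N^{-p-1}$ for all $\nu$. A last application of the minimax theorem provides $g\in\mathcal G_D$ with
$$g(u)\le AR(u)+2C_2N^{-p-1}\qquad\text{for all }u\in K_0 .$$
As $R(f^\circ)\le R_n(T,f)+\omega$, this proves (9). $\square$

## 5 Application to maximal spaces

When the loss dominates the $L_2$ norm, the compactness assumption of Theorem 1 comes for free. This covers $L_q$ for $2\le q\le\infty$, the Hölder spaces, and all Besov spaces which are Banach spaces embedded in $L_2$. For a sequence $S=(S_N)$ of schemes with sample size $N$, we define $G^*_\alpha(S)$ by (2), with $R^*$ in place of the risk.

**Theorem 2** *Assume that $V$ is continuously embedded in $L_2$, and let $\eta$, $D$ and $L$ be as in Theorem 1. For every method $T$, there is a sequence $S$ of selection schemes of degree $L$ and depth $D$ such that*
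$$G_\alpha(T)\subset G^*_{(1-\eta)\alpha}(S)\qquad\text{for all }0<\alpha\le1 .$$

**Proof.** Let $K_N$ be the set of those $f$ with $\|f\|\le N$, $\|f\|_{L_2}\le N$ and $R_n(T_n,f)\le Nn^{-1/N}$ for all $n$. Each $f\in G_\alpha(T)$ belongs to $K_N$ for all large $N$.

We check that $K_N$ is totally bounded. Given $x>0$, choose $n$ such that $P_f(\|T_n-f\|<x)\ge1/2$ on $K_N$. The likelihood ratio $dP_f/dP_0$ has second moment at most $e^{nN^2}$ under $P_0$. By the Cauchy–Schwarz inequality,
$$P_0(\|T_n-f\|<x)\ge\tfrac14e^{-nN^2},\qquad f\in K_N .$$
These events are disjoint when $f$ runs over a $2x$-separated set, so every such set is finite. Thus $K_N$ is totally bounded in $V$, and hence in $L_2$.

For $N\ge N_0$, apply Theorem 1 to $K_N$ and $T_n$ with $n=\lfloor N^{1-\eta}\rfloor$. For smaller $N$, take the constant estimate $0$. $\square$

## 6 No fixed degree suffices for the $L_q$ loss

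### 6.1 Statement of the result

**Theorem 3** *Let $V=L_q$ with $2<q\le\infty$. Let $p\ge1$, $L\ge1$, $0<\alpha<1/2$ and*
$$\beta>\alpha\,\frac{L+2\alpha}{L+1}.$$
*There is a method $T$ such that $G_\alpha(T)\not\subset G^*_\beta(S)$ for every $D$ and every sequence $S$ of selection schemes of degree $L$ and depth $D$.*

We need a standard consequence of hypercontractivity. We include the induction, which is that of Bonami's lemma (see [18]).

**Lemma 5** *Let $\mu$ be a finite product of laws on $\mathbb R$, each with a density within a factor $2$ of a Gaussian density of variance one. There is $c_L>0$, depending only on $L$, such that $\mu(P\le0)\ge c_L$ for every polynomial $P$ of degree at most $L$ with $\int P\,d\mu\le0$.*

**Proof.** The orthonormal polynomials $\psi_1,\dots,\psi_L$ of each factor have $L_4$ norm at most $C_L$. Put $a=2C_L\sqrt L$. We show that $\|P\|_4\le a^{l}\|P\|_2$ whenever $\deg P\le l\le L$, by induction on the number of variables.

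Write $P=P_0+R$ with $R=\sum_{i\ge1}\psi_i(x)P_i$. Here $x$ is the last variable, and the $P_i$ do not depend on it. By induction, $\|P_0\|_4\le a^l\|P_0\|_2$ and $\|R\|_4\le C_L\sqrt L\,a^{l-1}\|R\|_2$. Since $\mathbb EP_0^3R=0$,
$$\mathbb EP^4\le\mathbb EP_0^4+8\,\mathbb EP_0^2R^2+3\,\mathbb ER^4\le(\|P_0\|_4^2+4\|R\|_4^2)^2\le a^{4l}\|P\|_2^4 .$$

It suffices to prove the lemma for a nonzero $P$ with mean zero. Hölder's inequality then gives
$$a^{-2L}\|P\|_2\le\|P\|_1\le2\|P\|_2\,\mu(P<0)^{1/2}.\qquad\square$$

### 6.2 Proof of Theorem 3

#### 6.2.1 A random function

Let $a>0$ be small, depending only on $L$. Put the weight $2^{-L}\binom{L+1}i$ at the point $ai/(L+1)$, for $0\le i\le L+1$. The even $i$ give a law $\pi_0$, and the odd $i$ give a law $\pi_1$. These laws have disjoint supports. Their moments agree up to order $L$, and differ at order $L+1$.

Let $\varepsilon>0$ be small, and let the integers $N_j$ increase very rapidly. Let $M_j$ be a power of two with $M_j\sim N_j^{1-2\alpha-\varepsilon}$, and put $n_j=N_j^{1+\varepsilon}M_j^{-1/(L+1)}$. Then $n_j\sim N_j^{\delta}$, where $\sim$ denotes equivalence up to constants and
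$$\delta=\frac{L+2\alpha+(L+2)\varepsilon}{L+1}.$$
We fix $\varepsilon$ so that $\delta<\min\{1,\beta/\alpha\}$.

Let $\psi_{j,i}$, $i\le M_j$, be the orthonormal Haar functions of the level which has $M_j$ elements. Since $q>2$, there is a multiple $h_j$ of a Haar function of a higher level such that
$$\|h_j\|_{L_q}=n_j^{-\alpha},\qquad\|h_j\|_{L_2}\le N_j^{-2}.$$
We take all these levels to be distinct.

Independently for each $j$, draw a fair label $b_j\in\{0,1\}$, and then independent variables $x_{j,i}$ with law $\pi_{b_j}$. We set
$$f=\sum_j(g_j+b_jh_j),\qquad g_j=N_j^{-1/2}\sum_ix_{j,i}\psi_{j,i}.$$
Note that $\|g_j\|_{L_\infty}\le CN_j^{-\alpha-\varepsilon/2}$.

#### 6.2.2 The method

At sample size $n$, we observe each $x_{j,i}$ with Gaussian noise of variance $N_j/n$. The estimator $T_n$ treats the block $j$ as follows.

- If $n<n_j$, it estimates the block by $0$. These blocks have total norm $O(n^{-\alpha})$.
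- If $n_j\le n<N_j^{1+\varepsilon}$, it computes the unbiased Hermite estimate of $M_j^{-1}\sum_ix_{j,i}^{L+1}$. It lets $\hat b_j$ be the label whose moment of order $L+1$ is nearer to this estimate, and returns $\hat b_jh_j$.
- If $n\ge N_j^{1+\varepsilon}$, it rounds each observation to the nearest support point, reads the label from the first of them, and returns the corresponding block.

In the second case, the estimate has variance at most $C(N_j/n_j)^{L+1}/M_j=CN_j^{-\varepsilon(L+1)}$. It is a Gaussian polynomial of fixed degree, so all its centered moments are comparable. By Hoeffding's inequality and the Borel–Cantelli lemma, $M_j^{-1}\sum_ix_{j,i}^{L+1}-\int x^{L+1}d\pi_{b_j}$ tends to zero almost surely. For almost every $f$, the probability that $\hat b_j\ne b_j$ therefore decays faster than any power of $n$. When $\hat b_j=b_j$, the error is $\|g_j\|_{L_q}=O(n^{-\alpha})$.

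In the third case, the block is recovered exactly, except with probability at most $2n\exp(-cn^{\varepsilon/(1+\varepsilon)})$. It follows that $f\in G_\alpha(T)$ almost surely.

#### 6.2.3 A coupling

Fix a large $j$, take $N=N_j$, and condition on all the other blocks. Let $\Pi_0$ and $\Pi_1$ be the laws of $f$ given $b_j=0$ and given $b_j=1$. Two functions with different labels are at distance at least $n_j^{-\alpha}/2$.

Define $\sigma(S,f)$ by the recursion (4), starting at depth $0$ from $P(\|S-f\|\ge n_j^{-\alpha}/4)$. In doing so, keep the ideal indices $k^*(f)$, but remove the term $b_jh_j$ from the drift of the observations. This changes their law by at most $N_j^{-1}$ in total variation in each round. Hence
$$R^*(S,f)\ge(n_j^{-\alpha}/4)^p\,[\sigma(S,f)-D/N_j].\tag{18}$$

In one round, a normalized coordinate of the block has the Gaussian density $\varphi_x$, with mean $x=x_{j,i}/\sqrt D$ and variance one. Let $m_l(x)$ be its moment of order $l$. For $l\le L$, the mean $\bar m_l$ of $m_l(x)$ is the same under both labels.

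Choose bounded functions $\chi_0,\dots,\chi_L$, supported in $[-1,1]$, with $\int y^i\chi_l(y)\,dy=\delta_{il}$ for $0\le i\le L$. Put
$$\mu_{x,x'}=\varphi_x+\sum_{l=1}^L(m_l(x')-\bar m_l)\chi_l .$$
For $a$ small, this is a probability density within a factor $2$ of $\varphi_x$. Its moment of order $l\le L$ is $m_l(x)+m_l(x')-\bar m_l$, which is symmetric in $(x,x')$. Its average over $x'$, under either label, is $\varphi_x$.

Let $\mu_{f,f'}$ be the product of these laws over the block, completed by the common Gaussian law of the other coordinates. Then $\mu_{f,f'}$ and $\mu_{f',f}$ give the same mean to every contrast of degree $L$. Moreover, $\int\mu_{f,f'}\,\Pi_b(df')$ is the law of the observation under $f$, for $b=0$ and for $b=1$.

For a given list $(\gamma_k,S_k)$, we put
$$z(f,f')=\mu_{f,f'}\big(\gamma_{k^*(f')}\le\gamma_{k^*(f)}\big).$$
Lemma 5 and the definition of $\sigma$ give, for $b=0,1$,
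$$z(f,f')+z(f',f)\ge c_L,\qquad\sigma(S,f)\ge\int z(f,f')\,\sigma(S_{k^*(f')},f)\,\Pi_b(df').\tag{19}$$

#### 6.2.4 Induction on the depth

We claim that for every $l$ and $c>0$ there is $\kappa_l(c)>0$, depending only on $l$, $c$ and $L$, with the following property. If $S$ has depth $l$, and $w_0,w_1$ are functions with values in $[0,1]$ and $\int w_b\,d\Pi_b\ge c$, then
$$\sum_{b=0,1}\int w_b(f)\,\sigma(S,f)\,\Pi_b(df)\ge\kappa_l(c).\tag{20}$$

We may condition on the initial randomization of $S$. For $l=0$, a fixed estimate is at distance at least $n_j^{-\alpha}/4$ from all the functions with one of the two labels. So we can take $\kappa_0(c)=c$.

For $l\ge1$, let $\nu_b$ be the probability measure proportional to $w_b\Pi_b$, and put $z_b(f')=\int z(f,f')\,\nu_b(df)$. By (19), after exchanging the labels if necessary, $\int z_0\,d\nu_1\ge c_L/2$. Hence $\nu_1(z_0\ge c_L/4)\ge c_L/4$.

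Let $F=\{z_1<c_L^2/16\}$. Integrating the first inequality of (19) over $F\times F$, we obtain
$$\tfrac12c_L\,\nu_1(F)^2\le\tfrac1{16}c_L^2\,\nu_1(F),$$
so that $\nu_1(F)\le c_L/8$.

There is thus a set of $f'$, of $\Pi_1$-measure at least $c\,c_L/8$, on which both functions $w_b\,z(\cdot,f')$ have $\Pi_b$-integral at least $c\,c_L^2/16$. We use the second inequality of (19) with $\Pi_1$, and apply the induction hypothesis to $S_{k^*(f')}$. This proves (20), with
$$\kappa_l(c)=\tfrac18c\,c_L\;\kappa_{l-1}(c\,c_L^2/16).$$

Now take $w_0=w_1=1$, and put $\kappa=\kappa_D(1)/4$. By (20), the event $\sigma(S_{N_j},f)\ge\kappa$ has probability at least $\kappa$ for every large $j$. With positive probability it occurs infinitely often. For such an $f$, (18) gives
$$R^*(S_{N_j},f)\ge cN_j^{-\alpha\delta p}$$
for infinitely many $j$. Since $\alpha\delta<\beta$, this $f$ is not in $G^*_\beta(S)$. As almost every $f$ is in $G_\alpha(T)$, the proof is complete. $\square$

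## 7 Concluding remarks

For the $L_q$ loss with $q>2$, Theorems 2 and 3 give a two-sided answer to the question of robustness raised in [7]. The mechanism of thresholding, extended to polynomial contrasts and repeated a bounded number of times, comes arbitrarily close to the exponent of every method. The quadratic contrasts behind local, global and block thresholding do not, and neither do the contrasts of any other fixed degree.

At degree $L$ and exponent $\alpha<1/2$, the worst relative loss in the exponent lies between $(1-2\alpha)/(L+1)$ and $C_p/\sqrt L$. We have not closed this gap. We also do not know whether a single round would suffice. Our schemes are obtained by a minimax argument and their lists may be very long, so Theorem 1 describes what can be estimated and does not provide a practical algorithm.

Finally, the proof of Theorem 1 uses the space $V$ only through the triangle inequality. It applies unchanged to the estimation of $\Psi(f)$, where $\Psi$ is any map from $K$ onto a totally bounded metric space of diameter at most $2N$, and $K$ satisfies the assumptions made in $L_2$. In particular, it covers every real functional bounded by $N$ on such a set, whether or not it is smooth.

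## References

[1] Altschuler, J. and Chewi, S. (2025) *Shifted composition I: Harnack and reverse transport inequalities*, IEEE Trans. Inform. Theory **71**.

[2] Anantharam, V., Gohari, A., Kamath, S. and Nair, C. (2013) *On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover*, arXiv:1304.6133.

[3] Autin, F., Le Pennec, E., Loubes, J.-M. and Rivoirard, V. (2010) *Maxisets for model selection*, Constr. Approx. **31**, 195–229.

[4] Birgé, L. (1983) *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete **65**, 181–237.

[5] Birgé, L. and Massart, P. (2001) *Gaussian model selection*, J. Eur. Math. Soc. **3**, 203–268.

[6] Cai, T.T. and Low, M.G. (2011) *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist. **39**, 1012–1041.

[7] Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001) *Maximal spaces with given rate of convergence for thresholding algorithms*, Appl. Comput. Harmon. Anal. **11**, 167–191.

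[8] Donoho, D.L. (1994) *Statistical estimation and optimal recovery*, Ann. Statist. **22**, 238–270.

[9] Eldan, R. (2020) *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields **176**, 737–755.

[10] Fathi, M. (2021) *Higher-order Stein kernels for Gaussian approximation*, Studia Math. **256**, 241–258.

[11] Guo, D., Shamai, S. and Verdú, S. (2005) *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory **51**, 1261–1282.

[12] Juditsky, A. and Nemirovski, A. (2018) *On polyhedral estimation of signals via indirect observations*, arXiv:1803.06446.

[13] Kerkyacharian, G. and Picard, D. (2002) *Minimax or maxisets?*, Bernoulli **8**, 219–253.

[14] Le Cam, L. (1973) *Convergence of estimates under dimensionality restrictions*, Ann. Statist. **1**, 38–53.

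[15] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields **113**, 221–253.

[16] Maji, S., Hazan, T. and Jaakkola, T. (2014) *Active boundary annotation using random MAP perturbations*, Proc. AISTATS.

[17] Nagda, A. and Wein, A.S. (2026) *From weak to strong testing in Gaussian models*, arXiv:2609.36050.

[18] O'Donnell, R. (2014) *Analysis of Boolean Functions*, Cambridge University Press.

[19] Schramm, T. and Wein, A.S. (2022) *Computational barriers to estimation from low-degree polynomials*, Ann. Statist. **50**, 1833–1858.

[20] Talagrand, M. (1996) *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. **6**, 587–600.

[21] Witsenhausen, H. and Wyner, A. (1975) *A conditional entropy bound for a pair of discrete random variables*, IEEE Trans. Inform. Theory **21**, 493–501.
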